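# Direct Feedback Gives Local Learning the Same Asymptotic Optima as Self-Supervised Backpropagation in a Deep Non-Linear Teacher–Student Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Local self-supervised learning (local-SSL) trains each layer on its own contrastive loss. Zihan et al. (2026) found that it can perform as well as end-to-end backpropagation (global BP-SSL), but their theory covers single gradient steps in linear networks. We prove an asymptotic equivalence of *solutions* in non-linear networks of any fixed depth.

Our networks have skip connections, semi-orthonormal weights, small synapses and polynomially shrinking widths. Inputs are Gaussian. Up to weak nuisance, two views depend on each other through a teacher network whose relevant neurons have a non-vanishing mean effect on its output. Ordinary random tanh, GELU and ReLU perceptrons qualify as teachers when their widths shrink fast enough.

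For regularized convex Lipschitz losses, including CLAPP and InfoNCE, a network minimizes all its local direct-feedback losses if and only if it globally minimizes the end-to-end loss, up to vanishing errors. One sweep of local minimizations reaches such a network from any initialization and recovers the teacher's neurons. For the linear loss, the learned feedback converges to the best linear approximation of the backpropagated signal. The equivalence can fail with lateral instead of direct feedback, without skip connections, or for activations with zero mean slope. The results concern minimizers. We do not prove that gradient descent finds them.

## 1. Introduction

Backpropagation (BP) tells each neuron how its activity affects the output for the current input. This requires a feedback network that copies the forward weights and is gated by the forward activity, a major obstacle to BP as a model of plasticity (Lillicrap et al., 2020). Local-SSL avoids that network by giving every layer its own objective (Löwe et al., 2019; Illing et al., 2021; Hinton, 2022).

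Zihan et al. (2026) introduced local-SSL with direct feedback (DFB). Each layer compares its activity with the top layer's response to another view of the same input. This rule matches comparable BP baselines on several image datasets. The authors prove that local and global gradients coincide in orthonormal linear networks. For shrinking linear networks, a linear loss and batch size one, they prove that DFB reduces the gradient error. Their argument does not extend to non-linear networks, and they leave residual connections to future work.

In a non-linear network, the local loss sees only what is linearly decodable from a layer. Later layers need features that they will use non-linearly. This raises two questions. (1) Can the two objectives still have the same solutions? (2) Why does feedback trained on a local loss come close, as Zihan et al. observed, to feedback trained to imitate BP?

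We answer both for Gaussian inputs and a teacher network, in the limit of large and polynomially shrinking widths. The networks have skip connections, semi-orthonormal weights and small synapses. Our contributions are:

- *Equivalence*: If the teacher's relevant neurons have a non-vanishing mean effect on its output, the equilibria of local-SSL with DFB are asymptotically the global minimizers of the BP-SSL loss. One sweep of local minimizations reaches them (Theorem 3.2).
- *Standard teachers*: The condition holds for random multilayer perceptrons whose activation has non-zero mean slope. In a latent-class model, a linear probe then reaches the Bayes accuracy (Corollary 3.6).
- *Feedback*: For the linear loss and smooth activations, the local feedback converges to the "theoretical optimum" that Zihan et al. compute using BP (Theorem 3.7).
- *Limits*: Removing direct feedback, skip connections or the mean slope can each leave a constant gap to BP (Proposition 4.1).

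## 2. State of the Art

**Local learning compared with BP.** Greedy training can be competitive with labels (Belilovsky et al., 2019) and, in wide networks, without them (Mansur & Zylberberg, 2026). Wu et al. (2026) analyze Forward-Forward in non-linear networks and identify an optimization floor and a collapse of representations. Allen-Zhu & Li (2023) argue that hierarchical learning needs higher layers to correct lower ones. We give a regime in which depth is useful and this correction is unnecessary.

**Provable layerwise learning.** Correlation between low-level features and the label drives the results of Malach & Shalev-Shwartz (2020) and Abbe et al. (2021). Ren et al. (2026) treat random grammars, and Daniely (2026) treats hierarchies of labels.

The closest model is that of Dandi et al. (2025), with Gaussian inputs, polynomially shrinking widths, polynomial activations and tree-like connectivity. Their main theorem, like that of Wang et al. (2024), concerns supervised three-layer networks. Both papers analyze gradient steps, which we do not. Our theorem covers any fixed depth, dense weights and standard activations, and its teaching signal is the network's own output.

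**Ideas that we borrow.** Approximately Gaussian features make a deep target look linear from below. This idea is central to the last two papers and to Gaussian equivalence (Goldt et al., 2022). Das et al. (2019) noted that a random network correlates with its linearization. Our normal approximation is a second-order Poincaré inequality (Chatterjee, 2009; Nourdin et al., 2009). Our identification of neurons adapts the contrast argument of Comon (1994). Teaching one view with a weak predictor of the other goes back to Blum & Mitchell (1998).

## 3. Local-SSL has the same optima as global BP-SSL

The depth $L\ge2$, the output dimensions $k\le q$, the activation and the loss are fixed. Networks and data form sequences indexed by the input dimension $d\to\infty$. Constants $C$ do not depend on $d$, and $g,g'$ denote independent standard Gaussians.

**Networks.** After centering and scaling, a non-affine activation can be written as
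$$\sigma(t)=\mu t+\nu\rho(t),\qquad \mu^2+\nu^2=1,\qquad \mathbb E\rho(g)=\mathbb E[g\rho(g)]=0,\qquad \mathbb E\rho(g)^2=1 .$$
Here $\mu=\mathbb E\sigma'(g)$ is the mean slope. We assume that $\rho$ is $C^2$ with bounded first and second derivatives. Appendix B treats ReLU.

Each layer reads all earlier layers, as in a DenseNet (Huang et al., 2017). The linear part of $\sigma$ is then redundant, so neurons use $\rho$. With $z^0=y^0=x$,
$$a^l=W^lz^{l-1},\qquad y^l=\rho(a^l)\in\mathbb R^{n_l},\qquad z^l=(z^{l-1},y^l)\qquad(1\le l<L).$$
The output is $z^L=W^Lz^{L-1}\in\mathbb R^k$, and $n_l\le d$. A subscript $m$ on a weight vector or matrix selects the block acting on $y^m$.

A network is *admissible* if every $W^l$ has orthonormal rows and all weights leaving hidden layer $m$ have magnitude at most $\beta_m$. Weights leaving the input have no such bound. All networks and minimizations below are restricted to this class.

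**Losses.** Let $(x,x')$ be a positive pair, and let $x_1^-,\dots,x_N^-$ be independent negative samples. For $u,c:\mathbb R^d\to\mathbb R^k$, put
$$\ell(u,c)=\mathbb E\,\Phi\big(u(x)^\top c(x'),\,u(x_1^-)^\top c(x'),\dots,u(x_N^-)^\top c(x')\big).$$
The function $\Phi(s_0,\dots,s_N)$ is convex, Lipschitz and differentiable at $0$. We normalize $\Phi(0)=0$ and require $\alpha:=-\partial_0\Phi(0)>0$. This includes InfoNCE. It also includes the losses $f(s_0-s_1)$ and $f(s_0)+f(-s_1)$ of Zihan et al., with hinge, softplus or linear $f$.

For fixed $\lambda>0$, their DFB loss at layer $l$ is
$$\mathcal L^l=\ell\big(B^{l\top}z^l,\,c\big)+\lambda\|B^l\|_F^2,\qquad c=z^L .$$
For $l<L$, the entries of $B^l$ attached to hidden layer $m$ are also bounded by $\beta_m$. Global BP-SSL minimizes $\mathbf L=\mathcal L^L$ over all weights.

**Data.** The teacher is an admissible network with activities $y^{*l},z^{*l}$ and $q$ outputs $h=Hz^{*L-1}$. A *teacher row* is any row of its weight matrices, including $H$. We write
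$$h^l=\sum_{m\le l}H_my^{*m},\qquad \Sigma_l=\sum_{m\le l}H_mH_m^\top .$$

- **(A1) Shrinking widths.** Define $\epsilon_0=0$ and $\epsilon_l=\beta_l+n_l\epsilon_{l-1}$. Then $\epsilon_{L-1}\to0$. The teacher's weights leaving hidden layer $m$ are $o(\beta_m)$.
- **(A2) Shared content.** Each view has law $N(0,I_d)$. There is a fixed bounded, continuous, symmetric function $r$ with $\Gamma:=\mathbb E[r(g,g')gg'^\top]\ne0$ such that
$$\sup_{|F|,|G|\le1}\Big|\mathbb E[F(x)G(x')]-\mathbb E\big[r(h(x),h(\tilde x))F(x)G(\tilde x)\big]\Big|\to0,$$
where $\tilde x$ is an independent copy of $x$.
- **(A3) Mean effect.** The least eigenvalue of $\Sigma_0$ is bounded away from zero. For all sequences of unit vectors $v\in\mathbb R^q$ and of sets $S$ of neurons within one hidden layer,
$$|(H^\top v)_S|\to0\quad\Longrightarrow\quad\max_{\text{teacher rows }w}|w_S|\to0 .$$

Assumption (A2) allows the views to share many other features, provided each is shared weakly. Assumption (A3) says that a group of neurons used by a later layer also has some linear effect on the output.

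### 3.1 Equivalence in deep non-linear networks

**Definition 3.1.** Layer $l$ is *optimal* if $\mathcal L^l$ is within $o(1)$ of its minimum over $(W^l,B^l)$. In this minimum the lower layers are fixed, and for $l<L$ the reference $c$ is fixed too. A network is a *local equilibrium* if all its layers are optimal.

A network *recovers* hidden layer $l$ if there are a signed permutation $\Pi_l$ and a set $S$ of neurons such that
$$\max_{i\notin S}\mathbb E\big((\Pi_ly^l)_i-y^{*l}_i\big)^2\to0,\qquad\max_{\text{teacher rows }w}|w_S|\to0 .$$

**Theorem 3.2.** *Assume (A1)–(A3). For admissible networks with top matrices $B^L$, the following are equivalent.*

*(a) For some feedback matrices $B^1,\dots,B^{L-1}$, the network is a local equilibrium.*

*(b) The network is an asymptotic global minimizer: $\mathbf L-\min\mathbf L\to0$.*

*(c) The network recovers every hidden layer, and its top layer is optimal.*

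*Moreover, the following sweep reaches (a)–(c) from any admissible initialization. Make the top layer optimal and keep a copy of the network as the reference $c$. Make layers $1,\dots,L-1$ optimal for this reference, in order. Then make the top layer optimal again.*

The proof uses three lemmas, proved in Appendix A. A *readout of level $l$* is a function $w^\top z^l$ of any admissible network, with $|w|=O(1)$ and $|w_m|_\infty=O(\beta_m)$ for $m\ge1$. Preactivations and outputs are readouts. Let $\kappa(t)=\sum_{p\ge2}\hat\rho_p^2t^p$, where $\hat\rho_p$ are the normalized Hermite coefficients of $\rho$.

**Lemma 3.3 (Gaussian readouts).** *Under (A1), the following hold uniformly over admissible networks.*

*(i) A readout $F=w^\top z^l$ has $\mathbb EF=O(\epsilon_l)$, $\mathbb EF^2=|w|^2+O(\epsilon_l)$ and $\sup_x\|\nabla^2F\|_{\rm op}=O(\epsilon_l)$. For arbitrary $w$, $\mathbb E(w^\top z^l)^2\le C|w|^2$.*

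*(ii) Let $y^l_j,\tilde y^l_i$ be neurons of two networks, possibly the same one, whose preactivations have correlation $R_{ji}$. Let $F$ be any readout of level $l-1$. Then*
$$|\mathbb Ey_j^l|+|\mathbb E[y^l_jF]|+|\mathbb E[y_j^l\tilde y_i^l]-\kappa(R_{ji})|=O(\epsilon_{l-1}).$$

*(iii) Any fixed number of readouts has bounded moments. Along subsequences where their covariance converges, they converge jointly in law to a centered Gaussian.*

By (ii), the parts $w_m^\top y^m$ of readouts are asymptotically orthogonal for different $m$, even across networks. The error is $O(\sqrt{n_m}\,\epsilon_{m-1})$ for the larger index $m$. We call this *orthogonality of levels*.

**Lemma 3.4 (Unshared activity cannot help).** *Assume (A1) and (A2). Let the coordinates of $u,\xi,c$ be sums of boundedly many readouts.*

*(i) If $\mathbb E[\xi h^\top]\to0$ and $\mathbb E[\xi u^\top]\to0$, then*
$$\ell(u+\xi,c)\ge\ell(u,c)-o(1),\qquad \ell(c,u+\xi)\ge\ell(c,u)-o(1).$$

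*(ii) Let $D=\operatorname{tr}\big(\mathbb E[uh^\top]\,\Gamma\,\mathbb E[hc^\top]\big)$. Then $\ell(u,c)\ge-\alpha D-o(1)$, with equality up to $o(1)$ if $\Phi$ is linear. If $\liminf D>0$, then for every $C$ some constant $t>0$ gives $\limsup[\ell(tu,c)+Ct^2]<0$.*

**Lemma 3.5 (One readout identifies the neurons).** *Assume (A1) and (A3).*

*(i) If a network recovers layer $l$, then $w_l^\top(\Pi_ly^l-y^{*l})\to0$ in $L^2$, uniformly over teacher rows $w$.*

*(ii) Suppose a level-$m$ readout $F$ of a network satisfies $F-v^\top h^m\to0$ in $L^2$, with $|v|$ bounded above and away from zero. Then the network recovers layers $1,\dots,m$.*

**Proof of Theorem 3.2.** Since $\Phi$ is Lipschitz, the Cauchy–Schwarz inequality gives, in $L^2$ norms,
$$|\ell(u,c)-\ell(\tilde u,\tilde c)|\le C\big(\|u-\tilde u\|\,\|c\|+\|\tilde u\|\,\|c-\tilde c\|\big).\tag{1}$$
Hence $\mathcal L^l\ge-C\|B^l\|_F+\lambda\|B^l\|_F^2$. As $B^l=0$ gives loss zero, we only need to consider bounded $B^l$. Call a reference *informative* if $\liminf\|\Gamma\,\mathbb E[hc^\top]\|_F>0$.

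*Step 1: an optimal top layer is informative.* Let $p$ be a unit eigenvector of $H_0^\top\Gamma H_0$ whose eigenvalue has the largest magnitude. This magnitude is bounded away from zero by (A2) and (A3).

Consider a top layer that reads only the input and has first row $p$. Let $B^L$ have a single non-zero entry $\pm t$, in position $(1,1)$. Since $\mathbb E[h\,p^\top x]=H_0p+o(1)$, Lemma 3.4(ii) gives $\limsup\mathbf L<0$ for a suitable sign and $t$.

Every optimal top layer therefore has $\limsup\mathbf L<0$. The lower bound in Lemma 3.4(ii) then shows that its output is informative.

*Step 2: the value of a hidden layer.* Fix $l<L$ and a reference $c$. For $A\in\mathbb R^{k\times q}$, define
$$\Psi_l(A)=\ell(Ah^l,c)+\lambda\operatorname{tr}(A\Sigma_lA^\top).$$
Its minimizers are bounded because $\Sigma_l\succeq\Sigma_0$.

For any network, put $u=B^{l\top}z^l$, $A=\mathbb E[uh^{l\top}]\Sigma_l^{-1}$ and $\xi=u-Ah^l$. Lemma 3.3(i) gives $\mathbb E[\xi h^{l\top}]\to0$ and
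$$\|B^l\|_F^2=\operatorname{tr}(A\Sigma_lA^\top)+\mathbb E|\xi|^2+o(1).$$
Orthogonality of levels gives $\mathbb E[\xi(h-h^l)^\top]\to0$. Lemma 3.4(i) now yields
$$\mathcal L^l\ge\Psi_l(A)+\lambda\,\mathbb E|\xi|^2-o(1).\tag{2}$$

Suppose the network recovers layers $1,\dots,l$. Let $\Pi=\operatorname{diag}(I,\Pi_1,\dots,\Pi_l)$, and let $A_*$ minimize $\Psi_l$. The matrix $B^l=(A_*H_{\le l}\Pi)^\top$ satisfies the entry bounds for large $d$, by (A1). By Lemma 3.5(i) and (1), it attains $\min\Psi_l+o(1)$. So by (2), layer $l$ is optimal with this matrix.

*Step 3: an optimal hidden layer recovers the teacher.* Suppose the layers below $l$ are recovered, $c$ is informative and layer $l$ is optimal.

The competitor $\tilde W^l=W^{*l}\operatorname{diag}(I,\Pi_1,\dots,\Pi_{l-1})$ is admissible. By Lemma 3.5(i), its preactivations converge to the teacher's in $L^2$, uniformly over neurons. It therefore recovers layer $l$, and Step 2 shows that the minimum of $\mathcal L^l$ is $\min\Psi_l+o(1)$. For the optimal layer, (2) then implies
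$$\mathbb E|B^{l\top}z^l-Ah^l|^2\to0,\qquad\Psi_l(A)-\min\Psi_l\to0.\tag{3}$$

Apply Lemma 3.4(ii) to $u=\mathbb E[ch^\top]\Gamma\Sigma_l^{-1}h^l$, for which $D=\|\Gamma\,\mathbb E[hc^\top]\|_F^2+o(1)$. This gives $\limsup\min\Psi_l<0$. Since $\Psi_l(A)\ge-C\|A\|_F$, the largest row of $A$ in (3) is bounded away from zero. Lemma 3.5(ii) shows that layer $l$ is recovered.

*Step 4: the global minimum.* Let $O$ range over $k\times q$ matrices with orthonormal rows, and put
$$\mathbf L_\star=\min_{O,B}\ \ell(B^\top Oh,Oh)+\lambda\|B\|_F^2 .$$
A network that recovers every hidden layer attains $\mathbf L_\star+o(1)$ with $W^L=OH\Pi$.

For any network, put $M=\mathbb E[z^Lh^\top]$, $\xi=z^L-Mh$ and $B=B^L$. Then $\mathbb E[\xi h^\top]\to0$ and $MM^\top+\mathbb E[\xi\xi^\top]=I+o(1)$. Consequently,
$$\|B\|_F^2=\|M^\top B\|_F^2+\mathbb E|B^\top\xi|^2+o(1).$$
Two applications of Lemma 3.4(i) give $\ell(B^\top z^L,z^L)\ge\ell(B^\top Mh,Mh)-o(1)$.

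Write $M=TO$ with $\|T\|_{\rm op}\le1+o(1)$. The pair $(O,T^\top BT)$ produces the same scores as $(M,B)$, and $\|T^\top BT\|_F\le\|M^\top B\|_F+o(1)$. Thus
$$\mathbf L\ge\mathbf L_\star+\lambda\,\mathbb E|B^\top z^L-B^\top Mh|^2-o(1).\tag{4}$$
In particular, $\min\mathbf L=\mathbf L_\star+o(1)$.

*Conclusion.* Steps 1 and 3 give (a)⇒(c) by induction on $l$. The same induction shows that the sweep reaches (c). Step 2 gives (c)⇒(a), and Step 4 gives (c)⇒(b).

If (b) holds, the top layer is optimal, and (4) gives $B^\top z^L-B^\top Mh\to0$ in $L^2$. By Step 1 and (1), $B^\top M$ is bounded away from zero. Lemma 3.5(ii) gives (c). ∎

*Comments*: (i) The case $k=1$ is allowed, so one top neuron can instruct every hidden layer. (ii) No trained weight is assumed to be random or close to its initialization. (iii) The theorem applies along subsequences. If some layer is recovered along no subsequence, then $\liminf(\mathbf L-\min\mathbf L)>0$.

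### 3.2 Ordinary perceptrons as teachers

Assumption (A3) may seem to require a teacher with special shortcuts to its output. In fact the mean slope of the activation supplies them.

Consider the *standard model*
$$h(x)=U^L\sigma\big(U^{L-1}\cdots\sigma(U^1x)\big).$$
Every $U^l$ has orthonormal rows, and $U^2,\dots,U^L$ are independent and uniformly distributed. The hidden widths satisfy $n_{l+1}\le n_l^{1/3}$ and $n_{L-1}\to\infty$, and $\beta_l=(\log n_l)/\sqrt{n_l}$.

A latent class has conditional law $\operatorname{softmax}(\Theta h(x))$, where $\Theta$ is fixed and its rows are not all equal. The two views are independent draws from the same class, as in Arora et al. (2019).

**Corollary 3.6.** *In the standard model with $\mu\ne0$, (A1)–(A3) hold on events of probability tending to one. On these events:*

*(i) At any local equilibrium, some linear classifier on the concatenated layers $z^{L-1}$ has error within $o(1)$ of the Bayes error.*

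*(ii) For unit $v$, every level-$l$ readout $F$ satisfies $\mathbb E[F\,v^\top h]\le|\mu|^{L-1-l}\|F\|+o(1)$. Local equilibria attain this bound with readouts of unit norm.*

*(iii) The sweep still succeeds, in probability, if it minimizes empirical losses on $P$ independent tuples with $P/(dn_1\log d)\to\infty$.*

By (i), no encoder of any architecture has asymptotically better downstream accuracy. By (ii), depth matters: each layer multiplies the best correlation of a readout with the teacher by $1/|\mu|>1$. In (iii), $dn_1$ is the order of the number of parameters.

### 3.3 Direct feedback reaches the theoretical optimum

Take $\Phi=s_1-s_0$ and let $J=\partial z^L/\partial z^l$. Up to a common sign, layer $l$ receives the signal $B^lc(x')$ from DFB and the signal $J^\top B^Lc(x')$ from BP. Let $B^l_\circ$ be the feedback matrix that minimizes the mean squared difference of these signals, summed over the positive and the negative sample. This is the optimum in Definition 3.4 of Zihan et al.

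**Theorem 3.7.** *Assume (A1)–(A3), a smooth activation and the linear loss. At every local equilibrium and for every $l<L$,*
$$\|B^l-B^l_\circ\|_F\to0,\qquad\liminf\|B^l\|_F>0 .$$

Both matrices approach $(W^L_{\le l})^\top B^L$, which is the BP feedback averaged over inputs.

## 4. Removing one condition at a time

We say that a sequence of networks *leaves a gap* if $\liminf(\mathbf L-\min\mathbf L)>0$.

**Proposition 4.1.** *Consider the standard model with two classes, $L\ge3$ and $d\ge2n_1$. The following hold on events of probability tending to one.*

*(i) Lateral reference. Let $\mu\ne0$ and take the linear loss. One can add nuisance, keeping (A1)–(A3), so that the following holds. If $(W^1,B)$ minimizes $\ell(B^\top z^1,z^1)+\lambda\|B\|_F^2$ up to $o(1)$, every choice of upper layers leaves a gap. This is true whether or not the entries of $B$ attached to $y^1$ are bounded by $\beta_1$.*

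*(ii) No skip connections. Let $\mu\ne0$, and let $B^1$ and the upper layers access the input only through $\sigma(a^1)$. Some $W^1$ is optimal for every reference, yet leaves a gap for every choice of upper layers.*

*(iii) Zero mean slope. If $\mu=0$, there is a local equilibrium with $\mathbf L=0$, although $\limsup\min\mathbf L<0$.*

Thus, in this model, all local equilibria are globally optimal exactly when $\mathbb E\sigma'(g)\ne0$. Part (i) shows what direct feedback contributes. A lateral loss rewards every weakly shared feature, and these rewards add up over a wide layer. A reference of fixed dimension prevents this.

## 5. Discussion

In the regime studied here, the input-dependent gating of BP is not needed to specify the best network. A bilinear loss pins down one weighted sum of a layer's neurons. Because the neurons are non-linear, this sum determines them individually, and so determines everything that later layers need.

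The main limitation is optimization. Each local problem has one trainable hidden layer and is non-convex, and we do not show that gradient descent solves it. The theorem is asymptotic and assumes Gaussian inputs and a teacher. Widths shrink much faster than in practice, and convolutions are not covered. The comparison of losses is within the admissible class, whereas Corollary 3.6(i) compares accuracy with all encoders.

**Biological interpretation.** The gradient of $\mathcal L^l$ keeps the CLAPP form: a scalar modulator, a top-down prediction and a Hebbian term. The bounds $\beta_m$ are limits on individual synapses. Orthonormality requires an additional mechanism within each layer, which we have not modeled.

## Appendix A. Proofs

We use three standard facts about $x\sim N(0,I)$.

- A $K$-Lipschitz function of $x$ has variance at most $K^2$ and is $K$-sub-Gaussian around its mean.
- With $x_t=tx+\sqrt{1-t^2}\,\tilde x$, we have $\operatorname{Cov}(F,G)=\int_0^1\mathbb E\langle\nabla F(x),\nabla G(x_t)\rangle\,dt$.
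- Standard jointly Gaussian $g_1,g_2$ with correlation $t$ satisfy $\mathbb E[\rho(g_1)\rho(g_2)]=\kappa(t)$.

### A.1 Proof of Lemma 3.3

*Normal approximation.* Let $F=(F_1,\dots,F_p)$ have bounded mean $\bar F$, bounded gradients, and Hessians of operator norm at most $\eta$. Let $Z$ be an independent Gaussian vector with the same mean and covariance.

The function $\tau_{ij}(t)=\langle\nabla F_i(x),\nabla F_j(x_t)\rangle$ is $C\eta$-Lipschitz in $(x,\tilde x)$, so its variance is at most $C\eta^2$. Put $\Xi_s=\bar F+\sqrt s(F-\bar F)+\sqrt{1-s}(Z-\bar F)$. The covariance identity and Gaussian integration by parts give
$$\frac{d}{ds}\mathbb E\phi(\Xi_s)=\frac12\sum_{i,j}\int_0^1\mathbb E\big[\partial_{ij}\phi(\Xi_s)\,(\tau_{ij}(t)-\mathbb E\tau_{ij}(t))\big]\,dt .$$
If $\|\nabla^2\phi(\cdot)\|\le K(1+|\cdot|)$, the Cauchy–Schwarz inequality yields
$$|\mathbb E\phi(F)-\mathbb E\phi(Z)|\le CK\eta.\tag{5}$$

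*Induction.* Every $z^l$ is $C$-Lipschitz, because the weights have operator norm one. Part (i) is exact at level $0$. Assume it at level $l-1$.

Each $a^l_j$ then has mean $O(\epsilon_{l-1})$ and variance $1+O(\epsilon_{l-1})$. Apply (5) to the test functions $\rho(s)$, $\rho(s)t$ and $\rho(s)\rho(t)$. Standardizing the resulting Gaussian preactivations changes them by $O(\epsilon_{l-1})$ in $L^2$. For standard $g$, the variable $\rho(g)$ is orthogonal to constants and to every variable jointly Gaussian with $g$. This proves (ii) at level $l$.

Within one network, orthonormality of the rows and polarization give $R_{ji}=O(\epsilon_{l-1})$ for $j\ne i$. Hence $\mathbb E[y_j^ly_i^l]=\delta_{ji}+O(\epsilon_{l-1})$.

Write a level-$l$ readout as $F=F^<+\sum_jw_jy_j^l$, where $F^<$ has level $l-1$ and $\sum_j|w_j|=O(\sqrt{n_l})$. Expanding gives both moment estimates in (i), with error $O(n_l\epsilon_{l-1})$. Also,
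$$\nabla^2F=\nabla^2F^<+(\nabla a^l)^\top\operatorname{diag}\big(w_j\rho''(a_j^l)\big)\nabla a^l+\sum_jw_j\rho'(a^l_j)\nabla^2a_j^l .\tag{6}$$
Its operator norm is $O(\beta_l+\sqrt{n_l}\,\epsilon_{l-1})=O(\epsilon_l)$.

The bound for arbitrary $w$ follows from the Lipschitz property and $|\mathbb Ez^l|=o(1)$. Part (iii) follows from Gaussian concentration and from (5), applied to characteristic functions. ∎

### A.2 Proof of Lemma 3.4

It suffices to work along a subsequence on which all covariances converge. By Lemma 3.3, $(u,\xi,h)(x)$ and $(c,h)(x')$ have centered Gaussian limits $\gamma$ and $\gamma'$. In each, the $h$ component is standard.

Apply (A2) to bounded continuous functions of these vectors. Their joint law converges to $\gamma\otimes\gamma'$ weighted by the density $r$ of the two $h$ components. The negative samples converge to independent copies of $\gamma$. Bounded moments give convergence of the losses.

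(i) Under $\gamma$, the vector $\xi$ is uncorrelated with $(u,h)$, hence independent of it. The density $r$ does not involve $\xi$. So, in the limit, every copy of $\xi$ is centered and independent of all other variables. The scores are affine in these copies, and Jensen's inequality applies. The same argument works for the second argument of $\ell$.

(ii) In the limit, $u$ and $c$ are linear functions of their $h$ components plus independent centered noise. The mean positive score is therefore $D+o(1)$, and the mean negative scores are $o(1)$. The inequality $\Phi(s)\ge\nabla\Phi(0)\cdot s$ proves the first claim.

Next, $|\Phi(ts)-t\nabla\Phi(0)\cdot s|\le t|s|\,\omega(t|s|)$ for a bounded function $\omega$ tending to $0$ at $0$. The scores have bounded second moments, so the expected remainder is $o(t)$, uniformly in $d$. A small constant $t$ proves the last claim. ∎

### A.3 Proof of Lemma 3.5

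Fix a hidden layer $l$ and omit its index. Put $Q_{ji}=\mathbb E[y_jy_i^*]$, and let $R_{ji}$ be the correlation of $a_j$ and $a^*_i$.

The correlation matrices of $a$ and $a^*$ are within $O(n_l\epsilon_{l-1})=o(1)$ of the identity in operator norm. By Bessel's inequality, every row and column of $R$ has squared norm at most $1+o(1)$.

Since $\rho$ is Lipschitz, it is not quadratic, so $\theta:=1-\hat\rho_2^2>0$. We have $|\kappa(t)|\le t^2(1-\theta+\theta|t|)$. With $R_i=\max_j|R_{ji}|$, Lemma 3.3(ii) gives, uniformly over neurons,
$$\sum_i|Q_{ji}|\le1+o(1),\qquad s_i:=\sum_j|Q_{ji}|\le1-\theta(1-R_i)+o(1).\tag{7}$$

(i) Relabel the neurons and change their signs so that $\Pi_l=I$. Let $w$ be the layer-$l$ block of a teacher row. Bounding the off-diagonal terms by $2|w_jw_i|\le w_j^2+w_i^2$ and (7), we obtain
$$\mathbb E\big(w^\top(y-y^*)\big)^2=2|w|^2-2w^\top Qw+o(1)\le4\sum_iw_i^2(1-Q_{ii})+o(1).$$
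This tends to zero, since $Q_{ii}\to1$ uniformly outside $S$ and $|w_S|\to0$.

(ii) Let $l\le m$, let $w$ be the layer-$l$ block of $F$, and put $b=H_l^\top v$. Orthogonality of levels gives $w^\top y-b^\top y^*\to0$ in $L^2$. By (7),
$$2w^\top Qb\le\sum_{j,i}|Q_{ji}|(w_j^2+b_i^2)\le|w|^2+\sum_ib_i^2s_i+o(1).$$
It follows that
$$o(1)=|w|^2+|b|^2-2w^\top Qb\ge\sum_ib_i^2(1-s_i)-o(1).$$
Since $s_i\le1+o(1)$, we get $\eta:=\sum_ib_i^2(1-s_i)_+\to0$. The set $S=\{i:1-s_i>\sqrt\eta\}$ has $|b_S|^2\le\sqrt\eta$. By (A3), all teacher rows have vanishing norm on $S$.

Outside $S$, (7) forces $R_i\to1$ uniformly. Let $j(i)$ attain $R_i$. Then
$$\sum_{j\ne j(i)}|Q_{ji}|\le1-R_i^2+o(1)\to0,$$
so $|Q_{j(i)i}|\to1$. The first bound in (7) makes $i\mapsto j(i)$ injective outside $S$. Extend it to a permutation and attach the signs of $Q_{j(i)i}$. This is the required $\Pi_l$. ∎

### A.4 Proof of Corollary 3.6

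*The assumptions.* Substituting $\sigma(a)=\mu a+\nu\rho(a)$ writes the teacher in our form:
$$W^{*1}=U^1,\qquad W^{*l+1}=U^{l+1}\,[\,\mu W^{*l},\ \nu I\,],\qquad H=W^{*L}.$$
These matrices have orthonormal rows. For $1\le m<l$, we have $W^{*l}_m=\nu\mu^{l-1-m}U^l\cdots U^{m+1}$. Also, $\Sigma_l=\mu^{2(L-1-l)}I$.

There are $O(n_m^{1/3})$ teacher rows above layer $m$. The $m$th block of each is a uniform unit vector, times a constant of magnitude at most one. The spherical tail bound and a union bound show that all entries are $O(\sqrt{\log n_m/n_m})=o(\beta_m)$, with probability tending to one.

Moreover, $\epsilon_{L-1}=\sum_m\beta_mn_{m+1}\cdots n_{L-1}\to0$, because finite sums of $3^{-j}$, $j\ge1$, are below $1/2$. This proves (A1).

For a uniform unit vector $w\in\mathbb R^n$, the variable $n\sum_jw_j^4$ has mean below $3$ and variance $O(1/n)$. By Chebyshev's inequality and a union bound, all these blocks satisfy $\sum_jw_j^4\le4/n_m$ with probability tending to one. Hence $|w_S|^4\le4|S|/n_m$.

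The matrix $U^L\cdots U^{m+1}$ has the law of $(XX^\top)^{-1/2}X$, where $X$ is a $q\times n_m$ standard Gaussian matrix. So the empirical law of its columns, multiplied by $\sqrt{n_m}$, converges in probability to $N(0,I_q)$. This limit gives no mass to hyperplanes. Passing to a subsequence where $v$ converges, we see that $|(H_m^\top v)_S|\to0$ forces $|S|=o(n_m)$. This proves (A3).

Let $p_y$ be the class probabilities as functions of $h$. The pair has density $\sum_yp_y(h(x))p_y(h(x'))/\mathbb Ep_y(h)$ with respect to independent views. By Lemma 3.3, (A2) holds with
$$r(g,g')=\sum_y\frac{p_y(g)p_y(g')}{\mathbb Ep_y(g)},\qquad\Gamma=\sum_y\frac{\mathbb E\nabla p_y\,(\mathbb E\nabla p_y)^\top}{\mathbb Ep_y(g)} .$$
The vectors $\mathbb E\nabla p_y$ are the rows of $\mathbb E[\operatorname{diag}(p)-pp^\top]\,\Theta$. The first factor annihilates only constant vectors, so $\Gamma\ne0$.

*Parts (i) and (ii).* At a local equilibrium, $H\Pi z^{L-1}-h\to0$ in $L^2$. Thus $\operatorname{softmax}(\Theta H\Pi z^{L-1})$ converges to the class posterior in $L^1$, which proves (i).

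Orthogonality of levels gives $\mathbb E[F\,v^\top h]=\mathbb E[F\,v^\top h^l]+o(1)$. The Cauchy–Schwarz inequality and the formula for $\Sigma_l$ prove (ii). The normalized readout $v^\top H_{\le l}\Pi z^l$ attains the bound.

*Part (iii).* A network, a reference network and a bounded matrix $B$ have $O(dn_1)$ parameters in total. Each sample loss has bounded sub-exponential norm, since scores are inner products of sub-Gaussian vectors in $\mathbb R^k$. It is Lipschitz in the parameters, with a random constant of mean $O(d)$.

A net of mesh $d^{-2}$ has logarithmic size $O(dn_1\log d)$. Bernstein's inequality and a union bound give uniform convergence of the empirical losses, in probability.

The empirical loss is convex in $B$ and vanishes at $B=0$. By uniform convergence, it exceeds $1$ on a sphere of large constant radius, so its near-minimizers are bounded. Empirical near-minimizers are therefore optimal in the sense of Definition 3.1. ∎

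### A.5 Proof of Theorem 3.7

*The BP optimum.* Let a dot denote the derivative when $z^l$ moves along a fixed unit vector $v$. We claim that $\|w^\top\dot y^m\|=O(\epsilon_m)$ in $L^2$ whenever $m>l$, $|w|\le1$ and $|w|_\infty\le\beta_m$.

By induction, $\dot a^m=p+\zeta$, where $p=W^m_{\le l}v$ and $\|\zeta_j\|=O(\epsilon_{m-1})$. The term $\zeta$ contributes $O(\sqrt{n_m}\,\epsilon_{m-1})$ to $w^\top\dot y^m$. The remaining term $\sum_jw_jp_j\rho'(a^m_j)$ is $C\beta_m$-Lipschitz in $x$. Its mean has magnitude at most $\max_j|\mathbb E\rho'(a^m_j)|$.

The covariance identity and the variance bound on $\tau_{ij}$ in A.1 give
$$\operatorname{Cov}(\rho(a^m_j),a^m_j)=\mathbb E\rho'(a_j^m)\operatorname{Var}(a^m_j)+O(\epsilon_{m-1}).$$
The left side is $O(\epsilon_{m-1})$ by Lemma 3.3(ii). This proves the claim.

Hence $Jv-W^L_{\le l}v\to0$ in $L^2$, uniformly in $v$. With $c=c(x')$, the normal equations give
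$$v^\top B^l_\circ=\tfrac12\,\mathbb E\big[(J(x)v+J(x^-_1)v)^\top B^Lcc^\top\big]\,(\mathbb E[cc^\top])^{-1}.$$
Since $B_\circ^l$ has only $k$ columns, $B^l_\circ-(W^L_{\le l})^\top B^L\to0$ in Frobenius norm.

*The local optimum.* Put $M=\mathbb E[z^Lh^\top]$ and $A_0=M\Gamma/(2\lambda)$. For bounded $A$, Lemma 3.4(ii) gives
$$\Psi_l(A)=\lambda\operatorname{tr}\big((A-A_0)\Sigma_l(A-A_0)^\top\big)-\lambda\operatorname{tr}(A_0\Sigma_lA_0^\top)+o(1).$$
So (3) implies $B^{l\top}z^l-A_0h^l\to0$ in $L^2$. The reference is informative, so $A_0$ and $B^l$ are bounded away from zero.

At the top, the same lemma gives $B^L=M\Gamma M^\top/(2\lambda)+o(1)$ and $\mathbf L=-\|M\Gamma M^\top\|_F^2/(4\lambda)+o(1)$. Let $\Lambda$ be the sum of the $k$ largest squared eigenvalues of $\Gamma$. Taking the corresponding eigenvectors as the rows of $O$ in $\mathbf L_\star$, global optimality gives $\|M\Gamma M^\top\|_F^2\ge\Lambda-o(1)$.

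On the other hand, $M$ has rank at most $k$ and operator norm at most $1+o(1)$, so $\|M\Gamma\|_F^2\le\Lambda+o(1)$. Subtracting gives
$$\operatorname{tr}\big(M\Gamma(I-M^\top M)\Gamma M^\top\big)\le o(1).$$
Since $I-M^\top M\succeq-o(1)I$, this forces $M\Gamma(I-M^\top M)\to0$. Thus $B^{L\top}M-A_0\to0$, and (4) gives $B^{L\top}z^L-A_0h\to0$ in $L^2$.

By orthogonality of levels, $B^{L\top}W^L_{\le l}z^l-A_0h^l\to0$. Comparing with $B^{l\top}z^l$ and using Lemma 3.3(i), we get $\|B^l-(W^L_{\le l})^\top B^L\|_F\to0$. ∎

### A.6 Proof of Proposition 4.1

By A.4, when $\mu\ne0$, recovering layer $l$ requires matching all but $o(n_l)$ of its neurons.

(i) Split $x=(x_{\rm s},x_{\rm n})$ into two parts of dimension at least $n_1$, and let the teacher read only $x_{\rm s}$. Draw $(x_{\rm s},x'_{\rm s})$ from the two-class model. Independently, let $(x_{\rm n},x_{\rm n}')$ be Gaussian with cross-covariance $\delta I$, where $\delta=1/\log n_1$. The maximal correlation of this nuisance is $\delta\to0$, so (A2) still holds.

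The lateral loss is $-\langle B,K\rangle+\lambda\|B\|_F^2$, with $K=\mathbb E[z^1(x)z^1(x')^\top]$. The input–input block does not depend on $W^1$, so we discard it.

The signal pair has density $1+\varphi(x_{\rm s})\varphi(x'_{\rm s})$, with $\mathbb E\varphi=0$ and $\mathbb E\varphi^2\le1$. The second term contributes $\mathbb E[\psi(x_{\rm n})\psi(x'_{\rm n})^\top]$ to $K$, where $\psi=\mathbb E_{x_{\rm s}}[\varphi z^1]$. Since $z^1$ is Lipschitz, $|\psi|\le C$. This contribution therefore has bounded Frobenius norm.

The first term contributes only the neuron–neuron block $\big(\kappa(\delta T_{ji})\big)$. Here $T\preceq I$ is the Gram matrix of the rows of $W^1$ restricted to $x_{\rm n}$. From $|\kappa(\delta t)|\le\kappa(\delta)t^2$, we get
$$\|K\|_F\le\kappa(\delta)\sqrt{\operatorname{tr}T}+C .$$
The choice $T=I$ gives $\|K\|_F\ge\kappa(\delta)\sqrt{n_1}$. This diverges, because $\kappa(\delta)$ is at least a constant times a fixed power of $\delta$. The minimum over $B$ is $-\|K\|_F^2/(4\lambda)$, so near-minimizers have $\operatorname{tr}T/n_1\to1$.

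With bounded entries, the loss is at least $-\beta_1\kappa(\delta)\operatorname{tr}T-C$. Taking $T=I$ and $B=\beta_1I$ on the neuron block gives $-n_1\beta_1(\kappa(\delta)-\lambda\beta_1)$. Again $\operatorname{tr}T/n_1\to1$.

In both cases, $\sum_{j,i}R_{ji}^2\le n_1-\operatorname{tr}T=o(n_1)$. So only $o(n_1)$ teacher neurons can be matched, and Theorem 3.2 gives the gap.

(ii) Let $\mathcal V$ be the orthogonal complement of the row space of $H_0$ inside the row space of $U^2U^1$. Let $O$ be an orthogonal map that swaps $\mathcal V$ with a subspace of $\ker U^1$ and fixes all vectors orthogonal to both. Take $W^1=U^1O$.

Each row of $U^1$ moves by squared distance $O(n_2\beta_1^2)\to0$, so layer 1 is recovered. Also $H_0O=H_0$. By Lemma 3.5(i),
$$\mu^{L-2}U^L\cdots U^2\sigma(a^1)-h^1\to0\quad\text{in }L^2 .$$
A feedback matrix reading only $\sigma(a^1)$ therefore attains $\min\Psi_1+o(1)$, which is optimal by (2).

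However, $W^1$ vanishes on $\mathcal V$, so all later activities are independent of the projection of $x$ on $\mathcal V$. The covariance of $a_i^{*2}$ with this projection has squared norm $\mu^2(1-o(1))$, uniformly in $i$, because the columns of $U^L\cdots U^3$ have vanishing norm. Hence $R_{ji}^2\le1-\mu^2+o(1)$ in layer 2. No neuron of that layer is matched, and Theorem 3.2 gives the gap.

(iii) The proofs of (A1) and (A2) in A.4 do not use $\mu\ne0$. Choose the rows of $W^1$ orthogonal to those of $U^1$, and set every $B^l=0$.

We claim that $\mathbb E[y^l_jy^{*l}_i]=O(\epsilon_{l-1})$ in every layer. For $l=1$ this follows from independence. Since $\mu=0$, we have $a^{*l+1}=U^{l+1}y^{*l}$. Its covariance with any level-$l$ readout of the student is $O(n_l\epsilon_{l-1})$, so Lemma 3.3(ii) continues the induction.

Thus $\mathbb E[z^Lh^\top]\to0$ for every top layer. By Lemma 3.4(ii), no layer can lower its loss below $-o(1)$, so the network is a local equilibrium with $\mathbf L=0$. The teacher attains $\mathbf L_\star$, and the same lemma gives $\limsup\mathbf L_\star<0$ because $\Gamma\ne0$. ∎

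## Appendix B. ReLU and other Lipschitz activations

**Proposition B.1.** *Theorem 3.2 holds for every Lipschitz $\rho$ if the recursion in (A1) is replaced by $\epsilon_l=\sqrt{\beta_l}+n_l\epsilon_{l-1}^{1/4}$. Corollary 3.6 then holds when $n_{l+1}\le n_l^{1/25}$.*

*Proof.* Let $\rho_m$ be $\rho$ smoothed by a Gaussian of width $\sqrt{\beta_m}$ and shifted so that $\mathbb E\rho_m(g)=0$. Then $|\rho_m''|\le C/\sqrt{\beta_m}$. The difference $\chi_m=\rho-\rho_m$ is Lipschitz, has Gaussian mean zero, and is bounded by $C\sqrt{\beta_m}$.

Let $\hat F$ be the readout $F$ computed with $\rho_m$ in each layer $m$. We show by induction that
$$\|F-\hat F\|+\sup_x\|\nabla^2\hat F\|_{\rm op}+|\mathbb EF|+\big|\mathbb EF^2-|w|^2\big|=O(\epsilon_l).$$

Assume this at level $l-1$, and put $\eta=\epsilon_{l-1}$. To evaluate a product of Lipschitz functions of two readouts, replace the readouts by their smoothed versions. Then smooth the two functions at scale $\sqrt\eta$ and apply (5). Gaussian vectors whose means and covariances differ by $O(\eta)$ can be coupled within $O(\sqrt\eta)$, so the total error is $O(\sqrt\eta)$. For $l=1$ the preactivations are exactly Gaussian.

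This proves Lemma 3.3(ii) with error $O(\sqrt\eta)$, and the two moment estimates follow as before. It also gives $\mathbb E[\chi_l(a_j^l)\chi_l(a_i^l)]=O(\sqrt\eta)$ for $j\ne i$. Therefore
$$\Big\|\sum_jw_j\chi_l(a^l_j)\Big\|^2=O(\beta_l+n_l\sqrt\eta).$$
The other terms of $F-\hat F$ have norm $O(\sqrt{n_l}\,\eta)$. By (6), the Hessian of $\hat F$ is $O(\sqrt{\beta_l}+\sqrt{n_l}\,\eta)$. This completes the induction, and Lemma 3.3(iii) follows by applying (5) to $\hat F$.

The remaining proofs of Theorem 3.2 and Corollary 3.6 use only the Lipschitz property, the moment estimates, joint normality, and that $n_l$ times the error in Lemma 3.3(ii) tends to zero. All of these hold. Finally, $n_{l+1}\le n_l^{1/25}$ gives $\epsilon_l\le n_l^{-1/5}$ for large $d$, by induction on $l$. ∎
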